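# A Short Proof of the Existence Criterion for Proportionally Fair Power Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Boche and Schubert characterized the existence of a proportionally fair power allocation in a system without power constraints. They assume strictly monotonic log-convex interference functions, each of which is positive whenever a single transmitter on which it depends is active. An optimizer then exists if and only if row and column permutations make the dependency matrix block-irreducible with a positive main diagonal. We give a short, self-contained proof of this theorem. Necessity follows by ordering the rows so that the trace is maximal and then halving one group of powers. Sufficiency follows from one inequality. No matching theorem is invoked, and log-convexity is not needed. We also show that the companion uniqueness criterion fails under the hypotheses above, and give a direct proof of it under the additional assumption of strict log-convexity.**

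***Index Terms*—Dependency matrix, interference functions, matrix scaling, power control, proportional fairness.**

## I. Introduction

Users of a wireless network compete through interference, so an operating point has to be chosen by some fairness rule. Proportional fairness [1] maximizes the product of the users' utilities. When the utilities are signal-to-interference ratios (SIRs) and the powers are unconstrained, the maximum need not exist. Boche and Schubert [2], [3] showed that, under suitable monotonicity and positivity assumptions, existence is decided by the pattern of the interference coupling alone. The purpose of this paper is a simpler proof of their result, [3, Theorem 5].

We first fix the model, and then compare our argument with earlier ones.

### A. Interference Model

Let $\mathcal K=\{1,\dots,K\}$ be the set of users. Inequalities between vectors are component-wise. The $l$th unit vector is $\boldsymbol e_l$, and $\boldsymbol 1$ is the all-ones vector.

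*Definition 1 ([3]):* An *interference function* is a map $\mathcal I:\mathbb R^K_+\to\mathbb R$ that is positive at some $\boldsymbol p>0$ and satisfies

- A1: $\mathcal I(\boldsymbol p)\ge0$;
- A2: $\mathcal I(\alpha\boldsymbol p)=\alpha\mathcal I(\boldsymbol p)$ for $\alpha\ge0$;
- A3: $\mathcal I(\boldsymbol p)\ge\mathcal I(\boldsymbol q)$ for $\boldsymbol p\ge\boldsymbol q$.

It is *log-convex* if $\log\mathcal I(e^{\boldsymbol s})$ is convex in $\boldsymbol s\in\mathbb R^K$.

Throughout, $\mathcal I_1,\dots,\mathcal I_K$ are interference functions, and the SIR of user $k$ is $p_k/\mathcal I_k(\boldsymbol p)$. We use the cost function

$$F(\boldsymbol p)=\prod_{k\in\mathcal K}\frac{\mathcal I_k(\boldsymbol p)}{p_k},\qquad PF(\mathcal I)=\inf_{\boldsymbol p>0}\log F(\boldsymbol p).\tag{1}$$

An *optimizer* is a vector $\hat{\boldsymbol p}>0$ that attains this infimum. By A2, a normalization such as $\|\boldsymbol p\|_1=1$ has no effect on the problem.

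### B. Earlier Work

For linear functions $\mathcal I_k(\boldsymbol p)=[\boldsymbol V\boldsymbol p]_k$, minimizing $F$ amounts to scaling $\boldsymbol V$ to a doubly stochastic matrix. The patterns for which this is possible were determined by Sinkhorn and Knopp [4] and by Brualdi, Parter, and Schneider [5]. Proofs based on minimizing $F$ are due to Djoković [6] and London [7]; see the survey [8].

The nonlinear theorem is proved in [3] in four stages:

1. A counting lemma shows that any $r$ interference functions depend on at least $r$ powers.
2. An induction extracts a positive diagonal. This step amounts to Hall's marriage theorem [9].
3. Necessity is completed by working through the canonical block-triangular form.
4. Sufficiency is obtained by analyzing boundary limits of a minimizing sequence, first for one block and then for several.

We retain three ideas from [3]: the invariance of $F$ under renumbering, the lowering of a group of powers, and the estimate $\mathcal I_k(\boldsymbol p)\ge p_l\mathcal I_k(\boldsymbol e_l)$. Two further ideas come from elsewhere. Bounding ratios along the paths of a strongly connected graph is familiar from nonlinear Perron–Frobenius theory, for example from Gaubert and Gunawardena [10, Theorem 4]. Our Lemma 3 is a form of the alternating-path exchange of matching theory [11]. No result from these papers is assumed below.

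### C. Problem Formulation and Contributions

We address the three questions posed in [3].

1) *Boundedness:* Is the infimum (1) finite?
2) *Existence:* Is it attained?
3) *Uniqueness:* Is the optimizer determined up to a scalar factor?

Our main contribution is the proof of the existence criterion in Section IV. The simplification comes from choosing the numbering first, so that the dependency matrix has maximal trace. One scaling step then shows that every arc of the dependency graph lies on a cycle, and this gives both the block structure and the positive diagonal. Stages 1–3 above are thereby replaced by a single argument, and stage 4 by a single inequality. The proof also separates the hypotheses: necessity uses only strict monotonicity, and sufficiency uses only the positivity property (2) below.

Section II contains the three small lemmas that are needed. Section III applies them to boundedness; the existence proof does not depend on that section. Section V shows that the uniqueness criterion of [3] needs a further hypothesis, and that strict log-convexity suffices.

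## II. Interference Coupling

### A. Dependency Matrix and Graph

*Definition 2 ([3]):* The *dependency set* $\mathsf L(k)$ consists of the indices $l$ for which $\delta\mapsto\mathcal I_k(\boldsymbol p+\delta\boldsymbol e_l)$, $\delta>0$, is nonconstant for some $\boldsymbol p>0$. The *dependency matrix* $\boldsymbol D$ has $[\boldsymbol D]_{kl}=1$ if $l\in\mathsf L(k)$, and $[\boldsymbol D]_{kl}=0$ otherwise.

*Definition 3 ([3]):* The function $\mathcal I_k$ is *strictly monotonic* if $\mathcal I_k(\boldsymbol p)>\mathcal I_k(\boldsymbol q)$ whenever $\boldsymbol p\ge\boldsymbol q>0$ and $p_l>q_l$ for some $l\in\mathsf L(k)$.

The other hypothesis of the existence criterion, numbered (34) in [3], is

$$\mathcal I_k(\boldsymbol e_l)>0\qquad\text{for all }k\in\mathcal K,\ l\in\mathsf L(k).\tag{2}$$

We view $\boldsymbol D$ as a directed graph on $\mathcal K$, with an arc $k\to l$ when $l\in\mathsf L(k)$. Diagonal ones are loops, which count as cycles of length one. Every vertex is reachable from itself. A set $S\subseteq\mathcal K$ is *closed* if no arc leaves it. A matrix is *irreducible* if its graph is strongly connected, and *block-irreducible* if it is block-diagonal with irreducible blocks.

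Permuting the rows of $\boldsymbol D$ means renumbering the functions, which leaves $F=\prod_k\mathcal I_k/\prod_kp_k$ unchanged. Permuting the columns means renumbering the powers, which only renames the variables of $F$. Neither operation affects our hypotheses, so we may apply both freely.

*Lemma 1:* Each $\mathcal I_k$ is positive and continuous on $\{\boldsymbol p>0\}$. If $\boldsymbol p,\boldsymbol q>0$, $t>0$, and $q_l=tp_l$ for all $l\in\mathsf L(k)$, then $\mathcal I_k(\boldsymbol q)=t\,\mathcal I_k(\boldsymbol p)$. In particular, $\mathsf L(k)\ne\emptyset$.

*Proof:* By A2 and A3, any $\boldsymbol p,\boldsymbol q>0$ satisfy

$$\Big(\min_l \frac{p_l}{q_l}\Big)\mathcal I_k(\boldsymbol q)\le\mathcal I_k(\boldsymbol p)\le\Big(\max_l \frac{p_l}{q_l}\Big)\mathcal I_k(\boldsymbol q).$$

This gives positivity and continuity. For the second claim, pass from $\boldsymbol q$ to $t\boldsymbol p$ one component at a time. Only components outside $\mathsf L(k)$ change, so by Definition 2 the value of $\mathcal I_k$ does not. If $\mathsf L(k)$ were empty, the choice $\boldsymbol q=\boldsymbol p$, $t=2$ would contradict positivity. ■

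### B. Scaling and Reordering

*Lemma 2:* Let $S$ be closed and $0<t<1$. If $\boldsymbol q$ arises from $\boldsymbol p>0$ by multiplying the powers in $S$ by $t$, then $\mathcal I_j(\boldsymbol q)/q_j\le\mathcal I_j(\boldsymbol p)/p_j$ for all $j$.

*Proof:* For $j\in S$, numerator and denominator are both multiplied by $t$, by Lemma 1. For $j\notin S$, the denominator is unchanged and A3 applies to the numerator. ■

*Lemma 3:* If the rows of $\boldsymbol D$ are ordered so that its trace is maximal, then every vertex on a cycle has a loop.

*Proof:* Let $k_1\to\dots\to k_m\to k_1$ be a cycle with distinct vertices. Move each row $k_i$ to position $k_{i+1}$, where $k_{m+1}=k_1$. The diagonal entries at $k_1,\dots,k_m$ are now ones, and the other diagonal entries are unchanged. Since the trace cannot have increased, those $m$ entries were ones already. ■

## III. Boundedness of the Cost

The two preceding lemmas give the boundedness results [3, Theorems 2 and 3] directly, and without log-convexity.

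*Theorem 1:* If $PF(\mathcal I)>-\infty$, then some row permutation of $\boldsymbol D$ has a positive main diagonal. Under (2), the converse is also true.

*Proof:* Order the rows so that the trace is maximal, and suppose that $k$ has no loop. By Lemma 3, $k$ lies on no cycle. Hence the closed set $S$ of vertices reachable from $\mathsf L(k)$ does not contain $k$. Multiply the powers in $S$ by $t\in(0,1)$. The $k$th factor of $F$ is multiplied by $t$ (Lemma 1), and no factor increases (Lemma 2). Letting $t\to0$ gives $PF(\mathcal I)=-\infty$.

Conversely, order the rows so that the diagonal is positive. Then A2, A3, and (2) give $F(\boldsymbol p)\ge\prod_k\mathcal I_k(\boldsymbol e_k)>0$. ■

## IV. Existence of an Optimizer

The following example shows why the order of the rows matters.

*Example 1:* Consider the linear system of [3, Example 8], in which $\mathcal I_1=p_2$, $\mathcal I_2=p_1+p_3$, and $\mathcal I_3=p_1+p_2$. Its graph is strongly connected, so there is no proper nonempty closed set to scale. Moving the rows along the cycle $1\to2\to3\to1$ maximizes the trace:

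$$\begin{bmatrix}0&1&0\\1&0&1\\1&1&0\end{bmatrix}\longmapsto\begin{bmatrix}1&1&0\\0&1&0\\1&0&1\end{bmatrix}.$$

Now $\{2\}$ is closed, and the arc $1\to2$ enters it. Accordingly, halving $p_2$ always lowers $F=(1+p_2/p_1)(1+p_1/p_3)$, and there is no optimizer.

We now prove the main result. It contains [3, Theorem 5], where log-convexity is assumed as well.

*Theorem 2:* Let $\mathcal I_1,\dots,\mathcal I_K$ be strictly monotonic interference functions satisfying (2). An optimizer $\hat{\boldsymbol p}>0$ exists if and only if, for some permutation matrices $\boldsymbol P^{(1)},\boldsymbol P^{(2)}$, the matrix $\boldsymbol P^{(1)}\boldsymbol D\boldsymbol P^{(2)}$ is block-irreducible with a positive main diagonal. The "only if" part holds without (2), and the "if" part holds without strict monotonicity.

*Proof:* Suppose that $\hat{\boldsymbol p}$ is an optimizer. Order the rows so that the trace is maximal. Take any arc $k\to l$, and let $S$ be the closed set of vertices reachable from $l$. If $k\notin S$, halve the powers in $S$. No factor of $F$ increases, by Lemma 2. The $k$th factor strictly decreases, by strict monotonicity, because $p_l$ falls while $p_k$ is unchanged. This contradicts optimality. Hence $k\in S$, that is, *every arc lies on a cycle*.

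Every vertex has an outgoing arc (Lemma 1), so it lies on a cycle and has a loop (Lemma 3). Moreover, no arc joins two different strongly connected components. Listing the components one after another, in both rows and columns, therefore makes $\boldsymbol D$ block-irreducible with a positive main diagonal.

Conversely, renumber so that $\boldsymbol D$ itself has this form. Let $c>0$ be the smallest of the numbers in (2). By A2 and A3, $\mathcal I_k(\boldsymbol p)\ge cp_l$ for every arc $k\to l$. Apply this to a given arc $k\to l$ in the $k$th factor of $F$, and to the loop $j\to j$ in every other factor. We obtain

$$F(\boldsymbol p)\ge c^K\,\frac{p_l}{p_k}\qquad\text{for every arc }k\to l.\tag{3}$$

Put $M=F(\boldsymbol 1)/c^K$, so that $M\ge1$ by (3). If $F(\boldsymbol p)\le F(\boldsymbol 1)$, then $p_l\le Mp_k$ along every arc. Since each block is strongly connected, any two powers in the same block differ by a factor of at most $M^{K-1}$.

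By Lemma 1, rescaling the powers of one block does not change $F$. We can thus make the largest power in each block equal to one, which puts $\boldsymbol p$ in the box $[M^{1-K},1]^K$. So every value of $F$ not exceeding $F(\boldsymbol 1)$ is taken on this box. The continuous function $F$ has a minimizer on the box, and this minimizer is an optimizer. ■

Each direction does need the hypothesis that it uses, even for log-convex functions.

*Example 2:* The functions $\mathcal I_1=p_1$ and $\mathcal I_2=\max\{p_1,p_2\}$ satisfy (2), but $\mathcal I_2$ is not strictly monotonic. Here $F=\max\{p_1/p_2,1\}$ attains its infimum. Yet $\boldsymbol D$ has exactly three ones, so it cannot be permuted into the form of Theorem 2.

The functions $\mathcal I_1=\mathcal I_2=p_1^{2/3}p_2^{1/3}$ are strictly monotonic in the sense of Definition 3, but violate (2). Here $\boldsymbol D$ is the all-ones matrix, yet $F=(p_1/p_2)^{1/3}$ has no minimizer.

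## V. Uniqueness of the Optimizer

For strictly monotonic log-convex functions satisfying (2), it is stated in [3, Theorem 7] that a unique normalized optimizer exists exactly when $\boldsymbol D$ can be permuted into an irreducible matrix with a positive main diagonal. The proof there invokes a result that assumes *strict* log-convexity. Some additional assumption of this kind is indispensable.

*Example 3:* Let $K=3$ and

$$\mathcal I_k(\boldsymbol p)=\max\{3\sqrt{p_ip_j},\ p_i+p_j\},\qquad\{i,j,k\}=\{1,2,3\}.$$

These functions are strictly monotonic and satisfy (2). They are log-convex, because $\log\mathcal I_k(e^{\boldsymbol s})$ is the maximum of an affine function and $\log(e^{s_i}+e^{s_j})$. The matrix $\boldsymbol D$ has ones exactly off the diagonal, and a cyclic shift of its rows makes it irreducible with a positive diagonal. However, $F\ge27$ everywhere, with equality throughout a neighborhood of $\boldsymbol 1$. The normalized optimizer is therefore not unique.

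*Definition 4:* A log-convex function $\mathcal I_k$ is *strictly log-convex* if

$$\mathcal I_k(\boldsymbol r)<\sqrt{\mathcal I_k(\boldsymbol p)\,\mathcal I_k(\boldsymbol q)},\qquad r_l=\sqrt{p_lq_l},\tag{4}$$

for all $\boldsymbol p,\boldsymbol q>0$ such that $p_l/q_l$ is not constant on $\mathsf L(k)$.

This is the midpoint form of the notion used in [3, Lemma 5]. Pairs with a constant ratio have to be excluded, since for them the two sides of (4) are equal by Lemma 1.

*Theorem 3:* Let $\mathcal I_1,\dots,\mathcal I_K$ be strictly monotonic interference functions satisfying (2). If there is exactly one optimizer with $\|\hat{\boldsymbol p}\|_1=1$, then some $\boldsymbol P^{(1)}\boldsymbol D\boldsymbol P^{(2)}$ is irreducible with a positive main diagonal. The converse holds if the functions are also strictly log-convex.

*Proof:* If an optimizer exists, Theorem 2 gives the block-irreducible form. With two or more blocks, rescaling one of them would give a second optimizer, not proportional to the first. So uniqueness forces a single block.

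Conversely, renumber so that $\boldsymbol D$ is irreducible with a positive diagonal. An optimizer exists by Theorem 2. Let $\boldsymbol p$ and $\boldsymbol q$ be optimizers, and define $\boldsymbol r$ as in (4). If $p_l/q_l$ were nonconstant on some $\mathsf L(k)$, then multiplying the inequalities for all users would give $F(\boldsymbol r)<\sqrt{F(\boldsymbol p)F(\boldsymbol q)}=\min F$, which is impossible. Since $k\in\mathsf L(k)$, it follows that $p_k/q_k=p_l/q_l$ for every arc $k\to l$. By strong connectivity, $\boldsymbol p$ and $\boldsymbol q$ are proportional. ■

## VI. Conclusion

For strictly monotonic interference functions with property (2), the existence criterion of Boche and Schubert rests on two observations. If an optimizer exists, then every dependency lies on a cycle, and in an ordering of maximal trace this forces the required form. If the matrix has that form, then the cost bounds all power ratios within each block, and compactness gives an optimizer.

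Log-convexity plays no part in either observation. It enters only in the question of uniqueness, where its strict form is sufficient and its ordinary form is not.
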